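# LOWER BOUNDS FOR EMPIRICAL PROCESSES OF NEAR EPOCH DEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how small an empirical process indexed by a Sobolev ball on a domain in $R^k$ can be. The random variables have uniformly bounded densities and are near epoch dependent, with numbers $\eta(s)$, on an array with summable strong mixing numbers. They need not be identically distributed. If $k=1$ and $\eta(s)=o(1/s)$, or if $k\ge2$ and $\sum\eta(s)/\sqrt s<\infty$, the process fluctuates at high frequencies at least as much, on average, as under independence. In particular, with bounded densities the limit in Andrews' central limit theorem for the Sobolev ball is never zero. Both dependence conditions are sharp: just beyond them we construct stationary sequences with uniform marginals whose empirical processes tend to zero. For $\eta(s)=O(s^{-\beta})$ we find the fastest possible rate of decay, attained along sample sizes that are powers of two, except when $\beta=1/2$ and $k\ge3$.

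JEL Classification Numbers: C14, C22

Keywords: Degenerate limit, discrepancy, empirical process, long run variance, near epoch dependence, Sobolev norm, stochastic equicontinuity, strong mixing.

## 1. INTRODUCTION

This paper proves lower bounds for the empirical process studied by Andrews (1989). His central limit theorem (CLT) covers a Sobolev ball of functions on a bounded domain in $R^k$. The random variables (rv's) are near epoch dependent (NED) of size $-1$ on a strong mixing array of size $-2$. His proof bounds the variance of each Fourier coefficient of the process from above. It leaves open whether favorable dependence can improve the conclusion. Can the modulus of equicontinuity be of smaller order than under independence? Can the limit vanish, so that all smooth sample averages converge faster than $1/\sqrt n$?

We answer these questions for rv's with uniformly bounded densities and a base array with summable mixing numbers. Let $\eta(s)$ denote the NED numbers. There are three results.

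First, both answers are negative for every such array that satisfies Andrews' assumptions, and under weaker conditions as well. The variances of the Fourier coefficients, averaged over high frequencies, are asymptotically no smaller than for independent rv's.

Second, we find where this stops being true. For $k=1$ the boundary is Andrews' own exponent. The lower bound holds if $\eta(s)=o(1/s)$, but there is a stationary uniform sequence with $\eta(s)=O(1/s)$ whose empirical distribution function converges at rate $(\log n)/n$. For $k\ge2$, a decreasing bound $\bar\eta(s)$ on the NED numbers excludes a zero limit if and only if $\sum\bar\eta(s)/\sqrt s<\infty$.

Third, we find the fastest rate that is possible when $\eta(s)=O(s^{-\beta})$, apart from the case $\beta=1/2$, $k\ge3$. For $k\le2$ its exponent jumps from that of random sampling to that of the best deterministic design. For $k\ge3$ it moves continuously between the two as $\beta$ falls from $1/2$ to $1/k$. The arrays that attain these rates are not required to be stationary, and they attain them when $n$ is a power of two.

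Earlier limit theorems, such as those of Andrews (1989), de Jong (1997), and Maxwell and Woodroofe (2000), allow a zero limit or exclude it by assumption. For a single function, degeneracy is tied to coboundary representations (Leonov (1961)), and no dependence rate excludes it. The lower bound available for a whole Sobolev ball is Bakhvalov's (1959), which holds for any $n$ points but tends to zero on the scale of the CLT. On the constructive side, Dwivedi, Feldheim, Gurel-Gurevich, and Ramdas (2019) obtain polylogarithmic discrepancy by tilting the law of each new point against the accumulated error. They impose neither stationarity nor a dependence rate. Klatt, Last, Lotz, and Yogeshwaran (2025) and Lotz and Klatt (2026) study a spatial analogue, namely mixing conditions under which displacing a point process preserves its asymptotic variance. To our knowledge, neither the lower bounds nor the thresholds given here are in the literature.

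The lower bound is proved by evaluating the empirical process at a random function, which has a bump near each observation. Nearby observations cannot cancel a bump because there are too few of them. Distant ones cannot because they respond to it too weakly.

Section 2 contains the lower bounds. Section 3 constructs the stationary examples. Section 4 treats rates of convergence.

## 2. LOWER BOUNDS

### 2.1. *Definitions and Assumptions*

Let $\mathcal X\subset R^k$ be bounded and open with minimally smooth boundary, e.g., a cube. Fix an integer $q>k/2$. Let $W$ be the Sobolev space with norm $\|f\|_W^2=\sum_{|a|\le q}\int_{\mathcal X}|D^af|^2$. It embeds in a space of Hölder continuous functions. Write $\|\cdot\|_*$ for the dual norm and $\|\cdot\|_p$ for the $L^p(P)$ norm.

Let $\{X_{ni}:i\le n,\ n\ge1\}$ be an array of $\mathcal X$-valued rv's. We usually drop the subscript $n$. Define

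$$\nu_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\big(f(X_i)-Ef(X_i)\big),\qquad R_n=E\|\nu_n\|_*^2,$$

$$\omega_n(\delta)=\sup\{|\nu_n(f)|:\ \|f\|_W\le1,\ \|f\|_{L^2(\mathcal X)}\le\delta\}.$$

Thus $\omega_n$ measures equicontinuity in the metric that Andrews uses.

Let $\{V_{ni}:i\in Z,\ n\ge1\}$ be a base array, and let $\mathcal F_{n,i}^j=\sigma(V_{ni},\dots,V_{nj})$.

DEFINITION. *The strong mixing numbers and the NED numbers are*[1]

$$\alpha(s)=\sup_{n,i}\ \sup_{A\in\mathcal F_{n,-\infty}^i,\ B\in\mathcal F_{n,i+s}^\infty}|P(A\cap B)-P(A)P(B)|,\qquad \eta(s)=\sup_{n,i}\|X_{ni}-E(X_{ni}|\mathcal F_{n,i-s}^{i+s})\|_2 .$$

Both sequences are non-increasing. A sequence has size $-\beta$ if it is $O(s^{-\beta-\epsilon})$ for some $\epsilon>0$. Put

$$\bar\alpha(m)=\sum_{s\ge m}\alpha(s),\qquad \Delta(m,n)=\sum_{j:\ m\le2^j\le n}2^{j/2}\eta(2^j).$$

ASSUMPTION L. (i) (Marginals) *Each $X_{ni}$ has a Lebesgue density bounded by $M<\infty$.*

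(ii) (Mixing) $\sum_s\alpha(s)<\infty$.

ASSUMPTION N (Near epoch dependence). *If $k=1$, then $\eta(s)=o(1/s)$. If $k\ge2$, then $\sum_s\eta(s)/\sqrt s<\infty$.*

Some condition like L(i) is needed, since a non-random array has $\nu_n=0$.

Let $\mu$ be the probability measure on $R^k$ with density $\prod_l\frac12\operatorname{sech}(\pi\xi_l/2)$. Its characteristic function is $\phi(x)=\prod_l\operatorname{sech}(x_l)$. With $e_\xi(x)=\exp(\sqrt{-1}\,\xi'x)$, define

$$v_n(K)=\int E|\nu_n(e_{K\xi})|^2\,\mu(d\xi).$$

This is the average variance of the Fourier coefficients at frequencies of order $K$. For independent rv's, $v_n(K)\le1$.

### 2.2. *A Variance Inequality*

THEOREM 1. *Suppose Assumption L holds. There is a constant $C$, depending only on $k$ and $M$, such that for all $n\ge1$, $K\ge1$, and all powers of two $m$ and $L$ with $L\ge4m$,*

$$v_n(K)\ge1-C\epsilon,\qquad \epsilon=\frac mL+\frac L{K^k}+K\eta(m)+\frac{K\Delta(L,n)}{\sqrt L}+\bar\alpha(m).\tag{2.1}$$

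The proof uses the following inequality.

PROPOSITION 1 (Dehling and Philipp (1982, Lemma 2.2)). *Let $\xi$ and $\zeta$ be bounded rv's in a separable Hilbert space, and let $\alpha$ be the strong mixing coefficient between the $\sigma$-fields they generate. Then $|E\langle\xi,\zeta\rangle-\langle E\xi,E\zeta\rangle|\le C\alpha\|\xi\|_\infty\|\zeta\|_\infty$, where $C$ is an absolute constant.*

Let $H$ be the Hilbert space of functions on $R^k$ with reproducing kernel $\phi(K(x-y))$. Put $\phi_x=\phi(K(\cdot-x))$, so that $\langle g,\phi_x\rangle=g(x)$ and $\|\phi_x\|=1$. The norm is

$$\|g\|^2=(2\pi)^{-k}K^k\int|\hat g(\xi)|^2/\hat\phi(\xi/K)\,d\xi .$$

Since $\hat\phi$ decays exponentially, each multi-index $a$ satisfies

$$\int|D^ag|^2\le C_aK^{2|a|-k}\|g\|^2,\qquad \sup_x|D^ag(x)|\le C_aK^{|a|}\|g\|.\tag{2.2}$$

Also, because $\phi$ is the characteristic function of $\mu$,

$$nv_n(K)=E\|S\|^2,\qquad\text{where } S=\sum_{i=1}^n(\phi_{X_i}-E\phi_{X_i}).\tag{2.3}$$

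The test function is built from equilibrium potentials, a classical device. Their advantage here is that their norms stay small when observations cluster.

LEMMA 1. *Given $y_1,\dots,y_r\in R^k$, there is a $g\in H$, depending measurably on these points, with*

$$0\le g\le\sum_l\phi_{y_l},\qquad\|g\|^2\le r,\qquad g(x)\ge1-\sqrt k\,K|x-y_l|\quad\forall x,l .$$

PROOF OF LEMMA 1. Maximize $2\sum w_l-\|\sum w_l\phi_{y_l}\|^2$ over $w\ge0$. The maximum exists because the squared norm is at least $\sum w_l^2$. By strict convexity of the squared norm, the resulting function $g=\sum w_l\phi_{y_l}$ is unique, and hence measurable in the points.

The first order conditions give $g(y_l)\ge1$, with equality when $w_l>0$. So $w_l\le1$ and $\|g\|^2=\sum w_lg(y_l)\le r$. Finally, $|\nabla\log\phi|\le\sqrt k$ gives $g(x)\ge g(y_l)\exp(-\sqrt kK|x-y_l|)$. □

PROOF OF THEOREM 1. We may assume $\epsilon\le1$.

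*Step 1: Local copies.* Adjoin to the base an iid sequence of uniform rv's, independent of everything else. This does not change the mixing numbers.[2] Use the $i$-th uniform rv to draw $Y_i^s$ from the conditional law of $X_i$ given $\mathcal F_{i-s}^{i+s}$. Then $Y_i^s$ has the law of $X_i$, depends only on the enlarged base at times $i-s,\dots,i+s$, and satisfies

$$\|X_i-Y_i^s\|_2\le\sqrt2\,\eta(s).\tag{2.4}$$

*Step 2: The test function.* Let $I_b$ and $I_b'$ be the sets of integers $i\le n$ in $((b-1)L,\,bL]$ and in $((b-1)L,\,bL-3m]$, respectively, for $1\le b\le\lceil n/L\rceil$. The sets $I'_b$ omit at most $3mn/L$ indices. Apply Lemma 1 to $\{Y_i^m:i\in I_b'\}$ to obtain $g_b$. Put $\bar g_b=g_b-Eg_b$ and $G=\sum_b\bar g_b$. By L(i) and $\int\phi=\pi^k$,

$$\bar g_b(x)\ge-Eg_b(x)\ge-M\pi^kL/K^k\quad\forall x.\tag{2.5}$$

The times on which $g_b$ and $g_{b'}$ depend are at least $|b-b'|m$ apart. Proposition 1 and $\|g_b\|^2\le|I_b|$ therefore give, for any set $B$ of blocks,

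$$E\Big\|\sum_{b\in B}\bar g_b\Big\|^2\le(1+C\bar\alpha(m))\sum_{b\in B}|I_b|.\tag{2.6}$$

In particular, $E\|G\|^2\le n(1+C\epsilon)$. Since $EG=0$, we have $E\langle S,G\rangle=\sum_iEG(X_i)$. By (2.3) and the Cauchy–Schwarz inequality, it suffices to show that

$$\sum_{i=1}^nEG(X_i)\ge n(1-C\epsilon).\tag{2.7}$$

*Step 3: Nearby blocks.* Fix $i\in I_b$. Lemma 1, (2.4), and (2.5) give

$$\sum_{|b'-b|\le2}E\bar g_{b'}(X_i)\ge1(i\in I_b')-CK\eta(m)-CL/K^k.\tag{2.8}$$

*Step 4: Distant blocks.* For $j\ge0$, put $s=2^jL$. Let $h$ be the sum of $\bar g_{b'}$ over $2^{j+1}<b'-b\le2^{j+2}$, or else over $2^{j+1}<b-b'\le2^{j+2}$. These sums account for all remaining blocks, and they are empty if $s>n$. By (2.5), (2.6), and $L\le K^k$,

$$h\ge-Cs/L,\qquad\|h\|\le4s/\sqrt L,\qquad E\|h\|^2\le Cs.\tag{2.9}$$

Define $h^*(z)=|h(z)|+K^{-1}\sup_{|y-z|\le1/K}|\nabla h(y)|$. For all $x$ and $z$,

$$h(x)\ge h(z)-K|x-z|\,h^*(z)-C(s/L)K^2|x-z|^2.\tag{2.10}$$

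This follows from the mean value theorem when $K|x-z|\le1$, and from the first bound in (2.9) otherwise.

We apply (2.10) with $x=X_i$ and $z=Z=Y_i^s$. The times on which $Z$ and $h$ depend are at least $s-m\ge s/2$ apart. Since $h(Z)=\langle h,\phi_Z\rangle$ and $Eh=0$, Proposition 1 gives

$$|Eh(Z)|\le Cs\,\alpha(s/2),\qquad\text{where}\quad s\,\alpha(s/2)\le4\sum_{s/4<t\le s/2}\alpha(t)\le4.\tag{2.11}$$

Next, Sobolev's inequality on the unit ball yields

$$h^*(z)^2\le C\sum_{|a|\le k+1}\int_{|u|\le1}\big(K^{-|a|}D^ah(z+u/K)\big)^2du .$$

For fixed $a$ and $u$, (2.2) lets us write the integrand as $\langle h\otimes h,\chi_z\otimes\chi_z\rangle$, where $\chi_z\in H$ and $\|\chi_z\|\le C$. If $Z$ were independent of $h$, its expectation at $z=Z$ would be at most $CK^{-k}E\|h\|^2$, by L(i) and (2.2). By Proposition 1 in $H\otimes H$, dependence adds at most $C\alpha(s/2)s^2/L$. Hence

$$Eh^*(Z)^2\le Cs/L.\tag{2.12}$$

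Put $x_s=K\eta(s)\sqrt{s/L}$. From (2.4) and (2.10)–(2.12),

$$Eh(X_i)\ge-C\big(s\,\alpha(s/2)+x_s+x_s^2\big).$$

Over $s=2^jL\le n$, the terms $s\alpha(s/2)$ sum to at most $4\bar\alpha(m)$, and the terms $x_s$ sum to at most $\epsilon\le1$. So the distant blocks contribute at least $-C\epsilon$ to $EG(X_i)$. Adding (2.8) and summing over $i$ gives (2.7). □

### 2.3. *Consequences for the Empirical Process*

THEOREM 2. *Suppose Assumption L holds. There are constants $c,c_0>0$, depending only on $k$, $q$, and $M$, with the following properties.*

(a) *$R_n\ge cn^{1-2q/k}$ for all $n$.*

(b) *If $m\le n$ is a power of two, $\bar\alpha(m)\le c_0$, and $m^{1/k-1/2}\Delta(m,n)\le c_0$, then $R_n\ge cm^{1-2q/k}$.*

(c) *If Assumption N also holds, then*

$$\liminf_{K\to\infty}\ \inf_{n\ge1}v_n(K)\ge1,$$

*and $\inf_nE\omega_n(\delta)^2\ge c\,\delta^{2-k/q}$ for all sufficiently small $\delta>0$. In particular, $\inf_nR_n>0$.*

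COROLLARY 1. *Suppose L(i) holds together with Andrews' Assumption D for the unit ball of $W$. That is, $q>(k+1)/2$, $\eta$ has size $-1$, $\alpha$ has size $-2$, and the covariances of $\nu_n$ converge. Then the Gaussian limit $\nu$, extended linearly, satisfies*

$$\liminf_{K\to\infty}\int E|\nu(e_{K\xi})|^2\mu(d\xi)\ge1 .$$

*In particular, $\nu$ is not the zero process.*

Comments: 1. The constant one cannot be increased, because $v_n(K)\le1$ under independence. No such bound holds for each function separately. For example, let $X_i=V_i-V_{i-1}$ with $V_i$ iid uniform. Then $f(x)=x$ has long run variance zero.

2. The order $\delta^{2-k/q}$ is exact for independent arrays, and for arrays that themselves have summable strong mixing numbers. In Andrews' Fourier expansion, the functions in the definition of $\omega_n(\delta)$ have coefficients with $\sum(j^{2q/k}+\delta^{-2})|c_j|^2\le C$. For such arrays the Cauchy–Schwarz inequality gives $E\omega_n(\delta)^2\le C\sum(j^{2q/k}+\delta^{-2})^{-1}\le C\delta^{2-k/q}$.

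3. Part (a) is a version of Bakhvalov's bound. It is included for use in Section 4.

PROOF OF THEOREM 2. If $\|g\|\le1$, then by (2.2) a fixed multiple of $K^{k/2-q}g$ is admissible in the definition of $\omega_n(K^{-q})$. Since $\sqrt n\,\nu_n(g)=\langle S,g\rangle$,

$$R_n\ge E\omega_n(K^{-q})^2\ge cK^{k-2q}v_n(K).\tag{2.13}$$

For (a), the inequality $\phi\ge0$ and L(i) give $E\|S\|^2\ge n-n^2M\pi^k/K^k$. Take $K^k$ to be a large multiple of $n$.

For (b) and (c), let $t\ge4$ be a power of two. Suppose $L=tm$ and $t^2m\le K^k<2t^2m$. Then the quantity in (2.1) satisfies

$$\epsilon\le2/t+4t^2m^{1/k-1/2}\Delta(m,\max(m,n))+\bar\alpha(m).$$

In (b), take $K^k=t^2m$. Choose $t$ large and then $c_0$ small to get $v_n(K)\ge1/2$, and apply (2.13).

Under Assumption N, $m^{1/k-1/2}\Delta(m,\infty)\to0$. Letting $K\to\infty$ and then $t\to\infty$ gives the first claim of (c). The second follows from (2.13) with $K=\delta^{-1/q}$. □

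PROOF OF COROLLARY 1. Assumptions L and N hold. For $s\ge3$, replace $X_i$ and $X_{i+s}$ by their conditional expectations on windows of radius $[s/3]$. This gives

$$|\mathrm{Cov}(e_\xi(X_i),e_\xi(X_{i+s}))|\le C\big(|\xi|\eta([s/3])+\alpha([s/3])\big).$$

Hence $E|\nu_n(e_\xi)|^2\le C(1+|\xi|)$. By dominated convergence, $v_n(K)\to\int E|\nu(e_{K\xi})|^2\mu(d\xi)$. Now apply Theorem 2(c). □

## 3. STATIONARY SEQUENCES WITH A ZERO LIMIT

This section shows that Assumption N is sharp. From here on $\mathcal X=(0,1)^k$ in all constructions, and $\lambda$ denotes the uniform law on $\mathcal X$.

### 3.1. *Real-Valued Random Variables*

Let $D_n=\sup_{0\le z\le1}|\#\{1\le i\le n:X_i\le z\}-nz|$ be the discrepancy of the sample.

THEOREM 3. *Let $k=1$. There is a strictly stationary sequence $\{X_i\}$ with marginal $\lambda$, NED on an iid sequence with $\eta(s)=O(1/s)$, such that $\|D_n\|_2\le C\log(n+1)$ for all $n$. Consequently, $R_n\le Cn^{-1}\log^2(n+1)$.*

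Comments: 1. This sequence meets every condition of Corollary 1 for $q\ge2$, except that $O(s^{-1-\epsilon})$ is replaced by $O(s^{-1})$.

2. By Schmidt (1972), every sequence has $D_n\ge c\log n$ infinitely often. So the bound in Theorem 3 has the same order as the best bound for a deterministic sequence.

PROOF OF THEOREM 3. The idea is to replace the observations repeatedly by their ranks in longer and longer random blocks.

*Construction.* Let $V_t=(\ell_t,U_{t0},U_{t1},\dots)$ have independent components, with $U_{tj}$ uniform and $P(\ell_t\ge j)=2^{-j}$ for $j\ge0$. Cut the integers between $t$ and $t+1$ whenever $\ell_t\ge j$, and call the pieces $j$-blocks. The $0$-blocks are singletons. Let $B_j(i)$ be the $j$-block containing $i$, let $N_j(i)$ be its length, and let $r_j(i)$ be the number of $(j-1)$-blocks in it. For each $p<\infty$ we have $\|r_j\|_p\le C_p$ and $\|N_j\|_p\le C_p2^j$.

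Set $Z_i^0=U_{i0}$. If $r_j(i)=1$, set $Z_i^j=Z_i^{j-1}$. Otherwise set

$$Z_i^j=(\rho_i-U_{ij})/N_j(i),$$

where $\rho_i$ is the rank of $Z_i^{j-1}$ within $B_j(i)$. By induction, given the cuts, the values $Z^j$ in a $j$-block of length $N$ consist of one uniform point in each interval $((l-1)/N,l/N)$. Their discrepancy is at most one. By stationarity,

$$Ef(Z_0^j)=\sum_iE\frac{f(Z_0^j)1(i\in B_j(0))}{N_j(0)}=E\frac{\sum_{i\in B_j(0)}f(Z_i^j)}{N_j(0)}=\int f\,d\lambda,$$

so $Z_0^j$ is uniform.

*Size of the moves.* A union of $r$ blocks has discrepancy at most $r$. Thus $|\rho_i-N_j(i)Z_i^{j-1}|\le r_j(i)$, and

$$|Z_i^j-Z_i^{j-1}|\le d_j(i):=\frac{2r_j(i)}{N_j(i)}\,1(r_j(i)\ge2).$$

Let $N^+$ and $N^-$ be the lengths of $B_{j-1}(0)$ joined to its right and left neighbor, respectively. Then $d_j(0)\le2r_j(0)(1/N^++1/N^-)$. Each cut at level $j-1$ survives to level $j$ independently with probability $1/2$, so $r_j(0)$ is independent of $(N^+,N^-)$.

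Each of $N^\pm+1$ is a sum of three independent geometric rv's with parameter $p=2^{1-j}$. Hence $P(N^\pm+1=t)\le t^2p^3$. Splitting the expectation at $t=1/p$ gives $E(N^\pm+1)^{-5/2}\le3p^{5/2}$. Therefore

$$\|d_j\|_{5/2}\le C2^{-j}.\tag{3.1}$$

So $X_i=\lim_jZ_i^j$ exists, and it is stationary with marginal $\lambda$.

*NED numbers.* The rv

$$Z_0^0+\sum_{j\ge1}(Z_0^j-Z_0^{j-1})\,1\big(B_j(0)\subset(-s,s]\big)$$

is a function of $V_{-s},\dots,V_s$. Hence $\eta(s)\le\sum_j\|d_j1(N_j>s)\|_2$. By (3.1), the terms with $2^j\ge s$ sum to at most $C/s$. Each remaining term is at most

$$(2/s)\|r_j\|_4P(N_j>s)^{1/4}\le(C/s)(2^j/s)^{1/4}.$$

Thus $\eta(s)\le C/s$.

*Discrepancy.* For $1\le i\le n$, take the block $B_j(i)\subset[1,n]$ with the largest $j$. These blocks partition $\{1,\dots,n\}$. Each has level $j\le J=\max_{0\le t\le n}\ell_t$, and lies in $B_{j+1}(x)$ for $x=0$ or $x=n+1$.

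For given $j$ and $x$ there are at most $r_{j+1}(x)$ such blocks, with at most $N_{j+1}(x)$ points in all. After stage $j$, each of these points moves by at most $\sum_{l>j}d_l(x)$. Moving $N$ points by at most $d$ each raises their discrepancy by at most $Nd$. Therefore

$$D_n\le\sum_{x\in\{0,n+1\}}\ \sum_{j\ge0}1(J\ge j)\Big[r_{j+1}(x)+N_{j+1}(x)\sum_{l>j}d_l(x)\Big].$$

Apply Hölder's inequality with $\frac12=\frac1{20}+\frac1{20}+\frac25$, together with (3.1) and $P(J\ge j)\le(n+1)2^{-j}$. This gives

$$\|D_n\|_2\le C\sum_jP(J\ge j)^{1/20}\le C\log(n+1).$$

Finally, integration by parts gives $\sqrt n|\nu_n(f)|\le D_n\int|f'|\le D_n\|f\|_W$. □

### 3.2. *$R^k$-Valued Random Variables*

THEOREM 4. *Let $\{\bar\eta(s):s\ge0\}$ be non-increasing with limit zero, and suppose $\sum_{s\ge1}\bar\eta(s)/\sqrt s=\infty$. There is a stationary sequence $X_i=F(V_i,V_{i-1},\dots)$, with $\{V_i\}$ iid, that has marginal $\lambda$, satisfies $\eta(s)\le\bar\eta(s)$ for all $s$, and has $R_n\to0$.*

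Theorems 2(c) and 4 combine to give an exact criterion.

COROLLARY 2. *Let $\mathcal X=(0,1)^k$ with $k\ge2$, and let $\bar\eta$ be non-increasing with limit zero. An array that satisfies Assumption L, $\eta\le\bar\eta$, and $R_n\to0$ exists if and only if $\sum\bar\eta(s)/\sqrt s=\infty$.*

Comment: For $\bar\eta(s)\asymp s^{-1/2}(\log s)^{-b}$, a zero limit is possible exactly when $b\le1$. Convergence of the same series is the usual sufficient condition for Maxwell and Woodroofe's (2000) CLT to apply to Lipschitz functions of $F(V_i,V_{i-1},\dots)$.

The proof tilts the law of each observation against past errors, as in Dwivedi et al. (2019). Here the feedback is spread thinly over distant lags, so that it fits under $\bar\eta$.

Let $\{V_i\}$ be iid with law $\lambda$. Call a sequence $Y$ *finite* if $Y_i=F(V_i,\dots,V_{i-m})$ for some $m$ and $F$, and $Y_0$ has law $\lambda$. Write $\eta_Y$ for its NED numbers and $\sigma_n(Y)$ for its value of $R_n^{1/2}$.

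LEMMA 2. *Let $\bar\eta$ be as in Theorem 4. Given a finite sequence $Y$, $\epsilon>0$, and $N\ge1$, there is a finite sequence $X$ such that*

(i) *$\|X_0-Y_0\|_2\le\epsilon$ and $\eta_X\le\eta_Y+\epsilon\bar\eta$,*

(ii) *$|\sigma_n(X)-\sigma_n(Y)|\le\epsilon$ for $n\le N$,*

(iii) *$\sigma_n(X)\le2\sigma_n(Y)+\epsilon$ for all $n$, and*

(iv) *$\limsup_n\sigma_n(X)\le\epsilon$.*

PROOF OF LEMMA 2. *The space of corrections.* Let $H_0$ be the Hilbert space of functionals in the dual of $W$ that vanish on constants. The map $\psi(x)=\delta_x-\lambda$ from $\mathcal X$ to $H_0$ is bounded and uniformly continuous, and $\nu_n=n^{-1/2}\sum\psi(X_i)$.

Identify a polynomial $a$ that has integral zero with the functional $f\mapsto\int fa\,d\lambda$. These functionals are dense in $H_0$, since a function annihilated by all of them is constant. Choose a finite dimensional space $\mathcal E$ of them whose orthogonal projection $\Pi$ satisfies

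$$(2m+1)\,E\|(I-\Pi)\psi(Y_0)\|_*^2\le\epsilon^2/4.\tag{3.2}$$

Choose $r>0$ so that $a\in\mathcal E$ and $\|a\|_*\le2r$ imply $\sup|a|\le1/2$.

For such $a$, let $\Phi(a,\cdot)$ be the inverse Rosenblatt (1952) transformation, which carries $\lambda$ to the law with density $1-a$. It is obtained by inverting $k$ conditional distribution functions in turn. These are smooth in $(a,x)$ and have densities of at least $1/3$. Hence

$$\Phi(0,y)=y,\qquad|\Phi(a,y)-\Phi(a',y)|\le C\|a-a'\|_*,\qquad\int\psi(\Phi(a,y))\,dy=-a.\tag{3.3}$$

Below, $\gamma>0$ is a small parameter, and no constant depends on it.

*The weights.* There are weights $w_t\ge0$, finitely many of them non-zero, such that

$$w_t=0\ \ (t\le m),\qquad\sum_tw_t=1,\qquad\Big(\sum_{t\ge s-m}w_t^2\Big)^{1/2}\le\gamma\bar\eta(s)\quad\forall s\ge0.\tag{3.4}$$

To see this, put $b_j=\bar\eta(2^{j+2})-\bar\eta(2^{j+3})$. Then $\sum2^{j/2}b_j=\infty$, because

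$$\infty=\sum_j2^{j/2}\bar\eta(2^{j+2})=\sum_lb_l\sum_{j\le l}2^{j/2}.$$

Set $w_t'=\gamma b_j2^{-j/2}$ when $m<2^j\le t<2^{j+1}$, and $w'_t=0$ otherwise. Then $\sum w_t'=\infty$. The $j$-th group has Euclidean norm $\gamma b_j$, and it meets $\{t\ge s-m\}$ only if $2^{j+2}>s$. So $w'$ satisfies the last condition in (3.4), by telescoping. Take any finitely supported $w$ with $0\le w\le w'$ and sum one.

*The new sequence.* Let $\tau$ be the nearest point map onto the ball of radius $r$ in $\mathcal E$. Define

$$A_i=\sum_tw_t\Pi\psi(Y_{i-t}),\qquad\tilde A_i=\tau(A_i)-E\tau(A_0),\qquad X_i=\Phi(\tilde A_i,Y_i).$$

The rv $\tilde A_i$ depends only on $\{V_l:l<i-m\}$, and $Y_i$ is independent of these. Given them, $X_i$ has density $1-\tilde A_i$. Since $E\tilde A_i=0$, $X_i$ has law $\lambda$. So $X$ is finite.

By $m$-dependence, any sum $\sum u_t\Pi\psi(Y_{-t})$ has $L^2$ norm at most $C(\sum u_t^2)^{1/2}$. Hence $A_0$, $\tilde A_0$, and $X_0-Y_0$ have $L^2$ norms at most $C\gamma\bar\eta(m)$.

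For $s\ge m$, approximate $X_0-Y_0$ by deleting the terms with $t>s-m$ from $A_0$, keeping the constant $E\tau(A_0)$. The result depends only on $V_{-s},\dots,V_0$. For $s<m$, approximate it by zero. By (3.3) and (3.4), the $L^2$ error is at most $C\gamma\bar\eta(s)$ in both cases. This gives (i) for small $\gamma$. Uniform continuity of $\psi$ gives (ii).

*Two negligible terms.* Write

$$\psi(X_i)=\psi(Y_i)-A_i+\zeta_i+u_i,\qquad\zeta_i=\psi(X_i)-\psi(Y_i)+\tilde A_i,\qquad u_i=A_i-\tilde A_i.\tag{3.5}$$

By (3.3), $E(\zeta_i|V_l,\ l<i-m)=0$. So $\zeta_i$ and $\zeta_l$ are orthogonal when $|i-l|>m$, and

$$\sup_n\frac1nE\Big\|\sum_{i=1}^n\zeta_i\Big\|_*^2\le(2m+1)E\|\zeta_0\|_*^2\to0\quad\text{as }\gamma\to0 .$$

Next, $u_i=T(A_i)-ET(A_i)$, where $T(a)=a-\tau(a)$ is Lipschitz and vanishes for $\|a\|_*\le r$. Let a prime denote replacement of $V_0$ by an independent copy. Since $\|A_l-A_l'\|_*\le C\sum_{t=l-m}^lw_t$,

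$$\sum_{l\ge0}\|u_l-u_l'\|_2\le C(m+1)P(\|A_0\|_*>r)^{1/2}\le C\gamma .$$

As in Wu (2005), the left side bounds $n^{-1/2}\|\sum_{i=1}^nu_i\|_2$. Indeed, let $P_j=E(\cdot|V_t,t\le j)-E(\cdot|V_t,t<j)$. Then $u_i=\sum_{l\ge0}P_{i-l}u_i$, the terms with a fixed $l$ are orthogonal across $i$, and $\|P_0u_l\|_2\le\|u_l-u_l'\|_2$.

So for small $\gamma$, the last two terms of (3.5) contribute at most $\epsilon/2$ to $\sigma_n(X)$, for every $n$.

*The main term.* Stationarity and $\sum w_t=1$ give $\|\sum_{i=1}^nA_i\|_2\le\sqrt n\,\sigma_n(Y)$. This proves (iii). Finally,

$$\psi(Y_i)-A_i=(I-\Pi)\psi(Y_i)+\sum_tw_t\Pi\big(\psi(Y_i)-\psi(Y_{i-t})\big).$$

The partial sums of the last term telescope and are bounded in $n$. By (3.2), the first term contributes at most $\epsilon/2$. This proves (iv). □

PROOF OF THEOREM 4. Start with $X^0=V$ and $N_0=1$. Obtain $X^j$ from $X^{j-1}$ by Lemma 2, with $\epsilon=2^{-j}$ and $N=N_{j-1}$. By (iv), we can then choose $N_j>N_{j-1}$ so that $\sigma_n(X^j)\le2^{1-j}$ for $n\ge N_j$.

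By (i), $X_i^j$ converges in $L^2$ to a limit $X_i$. This limit has the required form, has marginal $\lambda$, and satisfies $\eta\le\bar\eta$. Also, $\sigma_n(X^j)\to\sigma_n(X)$ for each $n$.

Let $N_j\le n\le N_{j+1}$ with $j\ge1$. By (iii), $\sigma_n(X^{j+1})\le2^{2-j}+2^{-j-1}$. By (ii), all later stages together add at most $2^{-j-1}$. Hence $\sigma_n(X)\le5\cdot2^{-j}$. □

## 4. THE FASTEST RATE OF CONVERGENCE

For $\beta>0$, define

$$\theta=\begin{cases}1&\text{if }\beta\le1/k,\\[2pt] \dfrac{k(1-2\beta)}{k-2}&\text{if }1/k<\beta<1/2,\\[6pt] 0&\text{if }\beta>\max(1/k,1/2).\end{cases}$$

The middle range is empty for $k\le2$. The definition omits only the case $\beta=1/2$, $k\ge3$.

THEOREM 5. *Let $\beta$ lie in one of these three ranges.*

(a) *Every array that satisfies Assumption L and $\eta(s)=O(s^{-\beta})$ has $R_n\ge cn^{-\theta(2q/k-1)}$ for all $n$, for some $c>0$.*

(b) *There is an array on $(0,1)^k$ with densities bounded by $2$, NED on an independent array with $\eta(s)=O(s^{-\beta})$, such that $R_n\le Cn^{-\theta(2q/k-1)}$ whenever $n$ is a power of two.*

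Comment: In the omitted case, Theorem 2(b) gives $R_n\ge c(\log n)^{-2(2q-k)/(k-2)}$ for large $n$, and Theorem 4 shows that $R_n\to0$ is possible. We do not determine the exact rate there.

The construction first stratifies an iid sample by repeated bisection, in the manner of Ajtai, Komlós, and Tusnády (1984). It then matches moments within each cell, an idea used by Haber (1969) and by Lotz and Klatt (2026). The next lemma shows that moments can be matched by very small moves. Let $|f|_q^2=\sum_{|a|=q}\int|D^af|^2$.

LEMMA 3. *There are constants $N_0$ and $C$, depending only on $k$ and $q$, with the following property. For $N\ge N_0$, an iid sample $U_1,\dots,U_N$ from $\lambda$ can be coupled with rv's $U_1',\dots,U_N'$ in $(0,1)^k$ such that*

(i) *$E|U_i'-U_i|^2\le C/N$,*

(ii) *each $U_i'$ has a density bounded by $2$, and*

(iii) *$E\sup_{|f|_q\le1}|\sum_if(U_i')-N\int f\,d\lambda|^2\le CN$.*

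PROOF OF LEMMA 3. By the Bramble–Hilbert inequality, $\inf\|f-\pi\|_W\le C|f|_q$, where the infimum is over polynomials $\pi$ of degree less than $q$. If the $U_i'$ integrate these polynomials exactly, it therefore suffices to prove (iii) with $\|f\|_W$ in place of $|f|_q$. For $q=1$, take $U'=U$.

For $q\ge2$, let $p$ be the vector of non-constant monomials of degree less than $q$, with Jacobian $Dp$. Let $\chi\ge0$ be smooth, non-zero, and compactly supported in the cube. Put

$$\Psi_t(x)=x+\chi(x)Dp(x)^Tt,\qquad F(t)=\frac1N\sum_ip(\Psi_t(U_i))-\int p\,d\lambda .$$

For small $t$, $\Psi_t$ is a diffeomorphism of the cube, and the second derivatives of $F$ are bounded by a constant. The matrix $\Gamma=E\,DF(0)=\int\chi\,Dp\,Dp^Td\lambda$ is positive definite.

Fix a small $\epsilon>0$. Let $\mathcal G$ be the event that $|F(0)|\le\epsilon$ and $\|DF(0)-\Gamma\|\le\epsilon$. By Chebyshev's inequality, $P(\mathcal G^c)=O(1/N)$. If $\mathcal G$ fails, replace the sample by an independent draw from its law given $\mathcal G$. This costs $O(1/N)$ in (i). From now on, $U$ has this conditional law.

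On $\mathcal G$, the map $t\mapsto t-\Gamma^{-1}F(t)$ sends the ball of radius $2\|\Gamma^{-1}\|\epsilon$ into itself and has Lipschitz constant at most $1/2$. Its fixed point satisfies $F(t)=0$ and $|t|\le C|F(0)|$. Set $U_i'=\Psi_t(U_i)$. The polynomials are now integrated exactly. Also $E|t|^2\le C/N$, which gives (i).

For (ii), hold all points but $U_i$ fixed. Compare two values $u$ and $\tilde u$ of $U_i$ for which $\mathcal G$ holds. The two functions $F$ differ by at most $C|u-\tilde u|/N$, and hence so do the fixed points, up to a constant. The two values of $U_i'$ are therefore at least $(1-C\epsilon-C/N)|u-\tilde u|$ apart, where $C$ does not depend on $\epsilon$. So $U_i'$ has a density bounded by $(1-C\epsilon-C/N)^{-k}/P(\mathcal G)$. This is at most $2$ for small $\epsilon$ and large $N$.

For (iii), write

$$\sum_if(U_i')-N\int f\,d\lambda=\sum_i(\delta_{U_i}-\lambda)(f\circ\Psi_t)+N\int(f\circ\Psi_t-f)\,d\lambda .$$

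We have $\|f\circ\Psi_t\|_W\le C\|f\|_W$ and $E\|\sum_i(\delta_{U_i}-\lambda)\|_*^2\le CN/P(\mathcal G)$. By a change of variables, the last term is at most $CN|t|\,\|f\|_W$ in absolute value. These bounds give (iii). □

PROOF OF THEOREM 5. (a) The cases $\theta=1$ and $\theta=0$ are Theorems 2(a) and 2(c). In the middle range, $0<\theta<1$ and $\Delta(m,n)\le Cn^{1/2-\beta}$. Since $\theta(1/2-1/k)=1/2-\beta$, Theorem 2(b) applies for large $n$ when $m$ is a power of two close to a large multiple of $n^\theta$. Theorem 2(a) covers the remaining finitely many $n$.

(b) If $\theta=0$, use iid uniform rv's. Otherwise, let $n$ be a large power of two; all other rows are iid uniform. Choose $p$, a multiple of $k$, with $2^p\asymp n^\theta$ and $N=n2^{-p}\ge N_0$. For $1\le l\le p$, put $T_l=2^l$ if $\theta=1$, and $T_l=n$ otherwise. Put $T_0=1$.

*One bisection.* Take $r$ iid uniform rv's on $(0,1)$, with $r$ even. Independently draw $r/2$ uniform points in each half of $(0,1)$. Replace the $j$-th smallest old value by the $j$-th smallest new one, for each $j$.

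In both samples, the $j$-th order statistic has mean within $C/r$ of $j/r$ and variance at most $C/r$. So each value moves by at most $C/\sqrt r$ in $L^2$. The new values appear in uniformly random order. Hence each index is equally likely to land in either half, and given the halves, the values are independent and uniform in them.

*Stratification.* Bisect the cube along its coordinates in cyclic order, so that there are $2^l$ boxes of depth $l$. Start with $n$ iid uniform points. We maintain two properties after step $l$:

1. Each time block $(bT_l,(b+1)T_l]$ has exactly $T_l2^{-l}$ points in each box of depth $l$.
2. Given these boxes, the points are independent and uniform in them.

At step $l$, group the points by their time block of length $T_l$ and their box of depth $l-1$. Each group has $T_l2^{1-l}$ points, an even number. Apply one bisection, suitably rescaled, to the coordinate being split in each group. Both properties are preserved, and each point remains uniform on the cube. Each point moves in $L^2$ by at most

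$$C2^{-l/k}(2^l/T_l)^{1/2}.\tag{4.1}$$

After step $p$, the boxes are cubes of side $h=2^{-p/k}$, each containing $N$ points. Apply Lemma 3, rescaled, in each cube, and call the resulting points $X_i$. They have densities bounded by $2$. This last step moves each point in $L^2$ by at most

$$C2^{-p/k}(2^p/n)^{1/2}.\tag{4.2}$$

*NED numbers.* Let $V_{ni}$ hold the $i$-th initial point and a supply of independent uniform rv's. Each group takes fresh auxiliary randomness from its first index. After step $l$, a point depends only on the base in its time block of length $T_l$.

The NED error in row $n$ is therefore zero for $s\ge n$. For $1\le s<n$, it is at most (4.2) plus the sum of (4.1) over those $l$ with $T_l>s$. If $\theta=1$, this is at most $Cs^{-1/k}\le Cs^{-\beta}$. In the middle range $k\ge3$, so it is at most

$$C2^{p(1/2-1/k)}n^{-1/2}\le Cn^{-\beta}\le Cs^{-\beta}.$$

*The empirical process.* Let $\Lambda=\sum_i\delta_{X_i}-n\lambda$. By Lemma 3(iii) and scaling, a cube $Q$ contributes at most $\xi_Qh^{q-k/2}|f|_{q,Q}$ to $|\Lambda(f)|$. Here $|f|_{q,Q}$ is the seminorm on $Q$, and $E\xi_Q^2\le CN$. The Cauchy–Schwarz inequality over the cubes gives

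$$E\|\Lambda\|_*^2\le h^{2q-k}\sum_QE\xi_Q^2\le Cnh^{2q-k}.$$

Since $\sqrt n\,\nu_n=\Lambda-E\Lambda$, we obtain $R_n\le Ch^{2q-k}\le Cn^{-\theta(2q/k-1)}$. □

## FOOTNOTES

[1] The supremum in $\eta(s)$ is taken over the whole row, as is customary. Andrews (1989) omits the $s$ observations at each end. His Assumption D is read here with the customary definition.

[2] Let $A$ and $B$ be past and future events of the enlarged base, separated by $s$. Given the adjoined rv's, the covariance of their indicators is at most $\alpha(s)$ in absolute value. Their two conditional probabilities are independent, so the same bound holds unconditionally.
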